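\documentclass[aps,pre,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{{\rm d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\cN}{{\cal N}}
\newcommand{\Cov}{{\rm Cov}}
\begin{document}

\title{Second law from the Le Chatelier principle for composite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weak Le Chatelier principle of Allahverdyan and Galstyan forbids a perturbation of an equilibrium to grow in the sense of majorization. We impose it on every finite collection of non-interacting, independently perturbed copies of a system. For any non-linear master equation with finitely many states, locally Lipschitz rates and a strictly positive equilibrium, we prove that this requirement is equivalent to a second law: one fixed mixture of R\'enyi divergences from the equilibrium never increases. Different systems obey the principle together exactly when they share such a mixture. The zero-sum rock-scissors-paper game admits only the relative entropy of evolutionary game theory, and the Broadwell gas only that of Boltzmann, so these two second laws are incompatible. For asymmetric replicator dynamics with an interior Nash equilibrium, the principle singles out the harmonic games with equal player weights. For linearized dynamics all second laws reduce to a one-parameter family, no member of which can be omitted. In symmetric games its two ends are neutral evolutionary stability and a group form of mutualism.
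\end{abstract}

\maketitle

\section{Introduction}

{\it A system left to itself does not enlarge a disturbance of its equilibrium.} This is the mildest form of the Le Chatelier principle. Thermodynamics deduces it from the second law \cite{landau}. The two statements are of different kinds: the principle concerns an observable short-time response, whereas the second law asserts that there is an additive function which is monotone along all motions.

The difference matters in ecology and evolutionary game theory, where no entropy is given in advance. Allahverdyan and Galstyan \cite{AG} pointed out that the same population models have been assigned several different entropy productions, and proposed to work with the Le Chatelier principle instead. They expressed it through majorization and introduced a weak version, which only excludes amplification of a perturbation. For the replicator dynamics they showed that the weak principle follows from evolutionary stability and, for three strategies, from mutualism. Their aim was to learn how far a Nash equilibrium resembles a thermodynamic one.

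We approach this question by reversing the thermodynamic deduction. The obstacle is that the weak principle supplies, at each state, only {\it some} measure of the perturbation that does not grow, and this measure may change from state to state. We add one requirement, modelled on complete passivity \cite{pusz,lenard}: the weak principle should survive when independent copies of the system are regarded as a single system. We call this the {\it complete} Le Chatelier principle.

For kinetic equations with finitely many states and a strictly positive equilibrium we obtain the following. {\it i)} The complete principle holds if and only if a mixture of R\'enyi divergences is a Lyapunov function (Theorem \ref{main}). Neither detailed balance nor stability is assumed. {\it ii)} For the linearized dynamics the mixture can be replaced by one of the explicit functions $\cN_q$, $1\le q\le2$, and every $q$ is needed already for games with three strategies (Theorems \ref{local} and \ref{allq}). {\it iii)} An interior Nash equilibrium of a symmetric game is neutrally stable exactly when it obeys the complete principle jointly with the zero-sum rock-scissors-paper game. Boltzmann's $H$-theorem is characterized in the same way by the Broadwell gas (Theorem \ref{two}). {\it iv)} For symmetric games the ends $q=2$ and $q=1$ are two forms of mutualism (Theorem \ref{mut}). For asymmetric games the complete principle amounts to one identity for the pay-offs (Theorem \ref{asym}).

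The closest mathematical work is that of Mu, Pomatto, Strack and Tamuz \cite{MPST}. They proved that, generically, many copies of one pair of distributions majorize many copies of another if and only if all R\'enyi divergences are ordered. They also showed that additive divergences which obey data processing, and are finite for bounded ratios, are R\'enyi mixtures. Our Lemma \ref{copies} is an infinitesimal counterpart of their first result. The question here is when a given dynamics has a monotone divergence at all, and which one.

Section \ref{prin} formulates the principle, and Section \ref{law} derives the second law from it. Section \ref{repl} treats the replicator dynamics. Section \ref{three} gives examples with three strategies and a summary. Further relations to earlier work are discussed in the last section.

\section{Le Chatelier principle}
\label{prin}

\subsection{Weak formulation}

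By a {\it system} we mean an equation
\begin{equation}
\dot x=F(x),\qquad {\sum}_{i=1}^n F_i(x)=0,
\end{equation}
for a probability vector $x$ with $n\ge2$ positive components, together with a rest point $p>0$. The field $F$ is locally Lipschitz and otherwise arbitrary. This covers master equations $\dot x_i=\sum_kW_{ik}[x]x_k$ with locally Lipschitz rates. Solutions are followed as long as $x>0$.

A perturbation is measured by the ratios $u_i=x_i/p_i$. We call $x$ {\it generic} if they are all different. A state $x\ne p$ is {\it amplified} if
\begin{equation}
\label{amp}
\sum_{i:\,u_i>c}\dot x_i>0\quad\text{whenever}\quad \min u\le c<\max u .
\end{equation}
Probability then moves upwards across every level of $u$. The {\it weak principle} says that no state is amplified.

To compare with Ref.~\cite{AG}, list the indices by decreasing $u_i$, breaking ties by decreasing $\dot x_i/x_i$. Call such a list {\it proper}. Condition (\ref{amp}) holds if and only if the first $n-1$ partial sums of $\dot x$ along a proper list are positive. Indeed, within a block of equal ratios the partial sum is a concave function of the accumulated probability. It is therefore positive inside the block if it is non-negative at both ends and positive at one of them. The full principle of Ref.~\cite{AG} requires all these sums to be non-positive, so (\ref{amp}) means that each of its inequalities is strictly violated.

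\subsection{Complete formulation}
\label{comp}

Consider a non-empty family of systems, which may consist of just one. A {\it composite} is a finite collection of copies of its members, each in its own state $x^a$ and each following its own equation. Its state and equilibrium are
\begin{equation}
X_I=\prod_a x^a_{i_a},\qquad P_I=\prod_a p^a_{i_a},
\end{equation}
where $I=(i_1,\ldots,i_N)$, and its ratios are $U_I=X_I/P_I$. The family obeys the {\it complete principle} if no state of any composite is amplified.

We shall need the fact that ties can be removed: {\it an amplified composite can be moved to an amplified composite with generic $X$.} Multiply each $x^a_i$ by $\exp(\epsilon\dot x^a_i/x^a_i)$ and normalize. For small $\epsilon>0$ the new ratios are ordered by $U_I$ first and by $\dot X_I/X_I$ next. A further, arbitrarily small change of the $x^a$ makes all ratios different, because $U_I/U_K$ is a non-constant analytic function for $I\ne K$. The resulting order is a proper list for the original state. Its partial sums stay positive by continuity of $F$.

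\subsection{R\'enyi divergences}

Let $\Rb=[-\infty,\infty]$ and $c_\alpha=1+|\alpha-1|$. We normalize the R\'enyi divergences as
\begin{equation}
\rho_\alpha(x)=\frac{c_\alpha}{\alpha(\alpha-1)}\ln{\sum}_i p_iu_i^\alpha .
\end{equation}
This extends continuously to $\alpha\in\Rb$. With $D(x\|p)=\sum_ix_i\ln(x_i/p_i)$, the limiting values are
\begin{gather}
\rho_1=D(x\|p),\qquad \rho_0=2D(p\|x),\nonumber\\
\rho_{\infty}=\ln\max u,\qquad \rho_{-\infty}=-\ln\min u .
\end{gather}
For a probability measure $m$ on $\Rb$ put
\begin{equation}
H_m(x)=\int\rho_\alpha(x)\,m(\dd\alpha).
\end{equation}
This function is non-negative, vanishes only at $p$, and is additive over the parts of a composite. Its negative will play the role of the entropy.

\section{The second law}
\label{law}

\subsection{Amplification by many copies}

Finite and infinitesimal perturbations can be treated together. A {\it triple} $(\pi,\ell,r)$ consists of a probability vector $\pi>0$ and two real vectors $\ell,r$ with $\sum_i\pi_ir_i=0$. It is {\it amplified} if $\ell$ is not constant and
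\begin{equation}
G(t)\equiv\sum_{i:\,\ell_i>t}\pi_ir_i>0\quad\text{for}\quad\min\ell\le t<\max\ell .
\end{equation}
In a {\it product} of triples the $\pi$'s are multiplied, while the $\ell$'s and the $r$'s are added.

Let $\av{\cdot}_\theta$ and $\Cov_\theta$ refer to the distribution $\pi^\theta_i\propto\pi_ie^{\theta\ell_i}$. For $\theta=\pm\infty$ this is $\pi$ conditioned on the maxima or the minima of $\ell$. Define
\begin{equation}
\label{g}
g(\theta)=\frac{1+|\theta|}{\theta}\av{r}_\theta
=(1+|\theta|)\int_0^1\Cov_{s\theta}(\ell,r)\,\dd s .
\end{equation}
This function is continuous on $\Rb$, with $g(0)=\Cov_0(\ell,r)$ and $g(\pm\infty)=\pm\av{r}_{\pm\infty}$. It is additive under products. Using the first expression for $|\theta|\ge1$ and the second for $|\theta|\le1$ gives
\begin{equation}
\label{bound}
|g(\theta)|\le2\max|r|\cdot\max\{1,\ \max\ell-\min\ell\}.
\end{equation}

\begin{lemma}
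\label{copies}
If a triple is amplified, then $g>0$ on $\Rb$. Conversely, if $g>0$ on $\Rb$, then the product of $N$ copies of the triple is amplified for all large $N$.
\end{lemma}

\begin{proof}
Since $\av r_0=0$, we have
\[
\av{re^{\theta\ell}}_0=\theta\int e^{\theta t}G(t)\,\dd t,\qquad g(0)=\int G(t)\,\dd t,
\]
with integrals from $\min\ell$ to $\max\ell$. Also, $g(\infty)$ is a positive multiple of $G(t)$ for $t$ just below $\max\ell$, and $g(-\infty)$ is a positive multiple of $G(\min\ell)$. This proves the first claim.

Now let $g>0$. Then $\ell$ is not constant, and we shift it so that $\av\ell_0=0$. Let $S$ and $R$ be the sums of $\ell$ and $r$ over $N$ independent samples from $\pi$. Suppose that amplification fails for infinitely many $N$. The hypothesis is invariant under $(\ell,r)\to(-\ell,-r)$, and ${\sf E}[R;S>t]={\sf E}[-R;-S\ge-t]$. We may therefore assume that, along a subsequence,
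\begin{equation}
\label{contra}
{\sf E}[R\,|\,S\ge Ns_N]\le0,\qquad 0<s_N\le\max\ell,
\end{equation}
and that $s_N$ converges. Let $\mu_N$ be the conditional law of the $N$ samples in (\ref{contra}), and let $\nu$ be its one-sample marginal. Then (\ref{contra}) reads $\sum_i\nu_ir_i\le0$.

If $s_N\to\max\ell$, then $\nu$ concentrates on the maxima of $\ell$. There it is proportional to $\pi$, since the conditioning involves only the values of $\ell$. Hence $\sum_i\nu_ir_i\to g(\infty)>0$, a contradiction.

Otherwise, for large $N$, define $\theta=\theta_N>0$ by $\av\ell_\theta=s_N$. This sequence is bounded. Put $z=\theta\sqrt N$. Passing to a subsequence, either $z$ is bounded or $z\to\infty$.

If $z$ is bounded, we may assume that $\sqrt Ns_N$ tends to a finite $b$. The pair $(S,R)/\sqrt N$ converges in law to a centred Gaussian pair $(S',R')$ and has bounded second moments. Therefore
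\[
\frac{{\sf E}[R;S\ge Ns_N]}{\sqrt N}\to
\frac{g(0)}{\av{\ell^2}_0}\,{\sf E}[S';S'\ge b]>0,
\]
which again contradicts (\ref{contra}).

Let finally $z\to\infty$. With respect to $(\pi^\theta)^{\otimes N}$, the law $\mu_N$ has the density $w/{\sf E}_\theta w$, where
\[
w=e^{-\theta(S-Ns_N)}\,{\bf 1}\{S\ge Ns_N\}\le1 .
\]
Because $\theta$ stays bounded, the Berry--Esseen theorem shows that the event $0\le S-Ns_N\le\sqrt N$ has probability at least some $\kappa>0$ under $(\pi^\theta)^{\otimes N}$, for all large $N$. Thus ${\sf E}_\theta w\ge\kappa e^{-z}$. Relative entropy with respect to a product measure is superadditive, so
\[
N D(\nu\|\pi^\theta)\le D\big(\mu_N\|(\pi^\theta)^{\otimes N}\big)\le z-\ln\kappa .
\]
Positivity of $g$ gives $\av r_\theta\ge C_1\theta$ with $C_1>0$. Pinsker's inequality now yields
\[
\sqrt N\,{\sum}_i\nu_ir_i\ge C_1z-C_2\sqrt{z-\ln\kappa}.
\]
The right side is positive for large $N$, which is the last contradiction needed.
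\end{proof}

\begin{lemma}
\label{alt}
For any non-empty set of triples exactly one of the following holds. Either some finite product of them, with repetitions allowed, is amplified, or there is a probability measure $m$ on $\Rb$ with $\int g\,\dd m\le0$ for all triples of the set.
\end{lemma}

\begin{proof}
The two cases exclude each other by additivity of $g$ and Lemma \ref{copies}. Consider the convex cone generated by the functions $g$ in the space $C(\Rb)$.

Suppose that it contains a strictly positive function. Since $\Rb$ is compact, the coefficients can be taken rational, and hence integer. Some product then has $g>0$, and a power of this product is amplified.

Otherwise the cone misses the open convex cone of strictly positive functions. The Hahn--Banach theorem gives a non-zero continuous functional that is non-positive on the first cone and non-negative on the second. By the Riesz theorem it is a positive measure, which we normalize.
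\end{proof}

\subsection{Equivalence with the second law}

A {\it bath} for a composite is a linear master equation with the same equilibrium. Thus it is an irreducible matrix $Q$ with non-negative off-diagonal entries, zero column sums and $QP=0$.

\begin{theorem}
\label{main}
For any family of systems the following statements are equivalent.

(a) The family obeys the complete principle.

(b) No bath can hold a composite away from equilibrium: $\dot X+QX=0$ is impossible at a product state $X\ne P$.

(c) There is a probability measure $m$ on $\Rb$, common to all members, such that $H_m(x(t))$ is non-increasing along every solution.
\end{theorem}

\begin{proof}
{\it (a) $\Leftrightarrow$ (c).} Assign to a state $x$ the triple $\pi_i=x_i$, $\ell_i=\ln u_i$, $r_i=\dot x_i/x_i$. Composites correspond to products, and the two notions of amplification agree. Write $\sigma_\alpha(x)=g(\alpha-1)$, that is,
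\begin{equation}
\label{sigma}
\sigma_\alpha(x)=\frac{c_\alpha}{\alpha-1}\,
\frac{\sum_ip_iu_i^\alpha r_i}{\sum_ip_iu_i^\alpha}.
\end{equation}
By Lemma \ref{alt}, (a) holds if and only if some $m$ satisfies
\begin{equation}
\label{adm}
\int\sigma_\alpha(x)\,m(\dd\alpha)\le0
\end{equation}
at all states of all members. It remains to show that (\ref{adm}) is equivalent to monotonicity of $H_m$.

Let $\partial_+$ be the right time derivative. For finite $\alpha$, differentiation gives $\partial_+\rho_\alpha=\sigma_\alpha$. The derivative $\partial_+\rho_\infty$ is the largest $r_i$ among the maxima of $u$, and $\partial_+\rho_{-\infty}$ is the largest $-r_k$ among the minima. The numbers $\sigma_{\pm\infty}$ are averages of the same quantities, so $\partial_+\rho_\alpha\ge\sigma_\alpha$ on all of $\Rb$. By (\ref{bound}), $\rho_\alpha(x(t))$ is locally Lipschitz in $t$, uniformly in $\alpha$. Hence
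\[
\partial_+H_m=\int\partial_+\rho_\alpha\,\dd m\ge\int\sigma_\alpha\,\dd m ,
\]
and (c) implies (\ref{adm}).

Conversely, assume (\ref{adm}) and let $x\ne p$. Choose indices $i$ and $k$ at which $\partial_+\rho_{\infty}$ and $\partial_+\rho_{-\infty}$ are attained. Approach $x$ by generic states $y$ whose largest ratio is at $i$ and whose smallest ratio is at $k$. Then $\sigma_\alpha(y)\to\partial_+\rho_\alpha(x)$ for every $\alpha\in\Rb$, and dominated convergence gives $\partial_+H_m\le0$. The same is trivially true at $p$. A continuous function with non-positive right derivative is non-increasing.

{\it (a) $\Leftrightarrow$ (b).} Suppose that $\dot X+QX=0$ with $X\ne P$. Let $B=\{I:U_I>c\}$, where $\min U\le c<\max U$. At equilibrium the flux out of $B$ equals the flux into $B$, and by irreducibility their common value $J$ is positive. Therefore
\[
\sum_{I\in B}\dot X_I=\!\!\sum_{I\in B,\,K\notin B}\!\!(Q_{KI}P_IU_I-Q_{IK}P_KU_K)
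\]
is larger than $cJ-cJ=0$, so $X$ is amplified.

Conversely, take an amplified composite. By Section \ref{comp} we may number its states so that $U_1>U_2>\cdots$. The proper partial sums $s_k=\sum_{I\le k}\dot X_I$ are positive. Allow only transitions between neighbours, with
\[
Q_{k+1,k}P_k=Q_{k,k+1}P_{k+1}=\frac{s_k}{U_k-U_{k+1}} .
\]
This bath even obeys detailed balance. At $X$ its net flux from $k$ to $k+1$ is $s_k$, so $QX=-\dot X$.
\end{proof}

\subsection{Stability at all times}

The complete principle refers only to instantaneous velocities. Nevertheless it bounds the whole later motion, with a constant that depends neither on $F$ nor on $n$.

\begin{corollary}
\label{stab}
Suppose that a system obeys the complete principle and that $\epsilon=\max_i|u_i(0)-1|<1$. Then, along the solution,
\[
\tfrac12{\sum}_i|x_i(t)-p_i|\le\epsilon\qquad(t\ge0).
\]
In particular, $p$ is Lyapunov stable.
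\end{corollary}

\begin{proof}
Denote the left side by $\delta$. It is the $p$-average both of the positive part and of the negative part of $u(t)-1$. By Theorem \ref{main}, $\rho_\alpha(x(t))\le\rho_\alpha(x(0))$ for some $\alpha$. For $\alpha=\pm\infty$ this gives $\delta\le\epsilon$ at once.

For finite $\alpha$, $\rho_\alpha$ is a strictly increasing function of $\sum_ip_ih(u_i-1)$, where $h''(y)=(1+y)^{\alpha-2}$ and $h(0)=h'(0)=0$. At time $0$ this sum is at most $h(\epsilon)+h(-\epsilon)$. At time $t$ it is at least $h(\delta)+h(-\delta)$, by Jensen's inequality applied to each of the two parts. Hence $\delta\le\epsilon$.
\end{proof}

\subsection{Local validity of the principle}

Let $F$ be differentiable at $p$. For $v=u-1$, which has $\sum_ip_iv_i=0$, write the linearized dynamics as $\dot v=Lv$. If $u^a=1+\epsilon v^a$ in a composite, then to first order in $\epsilon$
\[
U_I=1+\epsilon{\sum}_av^a_{i_a},\qquad
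\dot X_I=\epsilon P_I{\sum}_a(L^av^a)_{i_a}.
\]
Accordingly, we say that the complete principle holds {\it locally} if no product of triples $(p,v,Lv)$ is amplified. The complete principle implies its local form. Indeed, ties in an amplified product can be removed as in Section \ref{comp}, starting with a small step of each $v^a$ along $L^av^a$. After that, the strict inequalities persist for small $\epsilon$.

One might expect that only the quadratic approximation of $H_m$ matters locally. This is not so, because orders $|\alpha|\sim1/\epsilon$ also contribute. Let $K_v(s)=\ln\sum_ip_ie^{sv_i}$, and define
\begin{gather}
\cN_q(v)=\int_0^\infty\frac{K_v(s)+K_v(-s)}{s^{1+q}}\,\dd s,\quad 1<q<2,\\
\cN_1(v)=\max v-\min v,\qquad \cN_2(v)={\sum}_ip_iv_i^2 .
\end{gather}
Each $\cN_q$ is even, convex and homogeneous of degree $q$.

\begin{theorem}
\label{local}
A family of systems, differentiable at their equilibria, obeys the complete principle locally if and only if there is a $q\in[1,2]$ such that $\cN_q$ is non-increasing under the linearized dynamics of every member.
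\end{theorem}

\begin{proof}
Put $k_\theta(v)=(1+|\theta|)K_v(\theta)/\theta^2$. This is continuous in $\theta\in\Rb$, with $k_0=\cN_2/2$, $k_\infty=\max v$ and $k_{-\infty}=-\min v$. For finite $\theta$ its time derivative is the function $g(\theta)$ of the triple $(p,v,Lv)$. The values $\theta=\pm\infty$ are handled as in Theorem \ref{main}. By Lemma \ref{alt}, the local principle thus holds if and only if
\[
E_m(v)=\int k_\theta(v)\,m(\dd\theta)
\]
is non-increasing for some non-zero finite positive measure $m$. Each $\cN_q$ has this form, which proves sufficiency.

For necessity, let $\cal M$ be the cone of finite positive measures for which $E_m$ is non-increasing. It is convex and weakly closed. For $\lambda>0$,
\[
k_\theta(\lambda v)=\omega_\lambda(\theta)\,k_{\lambda\theta}(v),\qquad
\omega_\lambda(\theta)=\frac{\lambda^2(1+|\theta|)}{1+\lambda|\theta|}.
\]
The weight $\omega_\lambda$ is positive and continuous on $\Rb$, with $\omega_\lambda(0)=\lambda^2$ and $\omega_\lambda(\pm\infty)=\lambda$. Let $T_\lambda m$ be the image of $\omega_\lambda m$ under $\theta\mapsto\lambda\theta$. Then $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$ and $E_{T_\lambda m}(v)=E_m(\lambda v)$. Since the dynamics is linear, $T_\lambda$ preserves $\cal M$.

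The probability measures in $\cal M$ form a non-empty compact convex set. Applying $T_e$ and normalizing maps this set continuously into itself. The Schauder--Tychonoff theorem gives an $m$ in it with $T_em=e^qm$ for some real $q$. Put
\[
\bar m=\int_0^1e^{-qs}\,T_{e^s}m\,\dd s\in{\cal M}.
\]
The integrand has period $1$ in $s$, so $T_\lambda\bar m=\lambda^q\bar m$ for all $\lambda>0$.

An atom of $\bar m$ at $0$ forces $q=2$, and an atom at $\pm\infty$ forces $q=1$. On $(0,\infty)$ the measure $\mu=(1+\theta)\theta^{-2}\bar m$ satisfies
\[
\mu\big((1/\lambda,\infty)\big)=\lambda^q\mu\big((1,\infty)\big).
\]
If $\mu\ne0$, its density is therefore a multiple of $\theta^{-1-q}$, and finiteness of $\bar m$ forces $1<q<2$. The same holds on $(-\infty,0)$.

So exactly one of three cases occurs. In each of them $E_{\bar m}(v)+E_{\bar m}(-v)$ is a positive multiple of $\cN_q(v)$. This sum is non-increasing, because $-v(t)$ is a solution together with $v(t)$.
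\end{proof}

\section{Replicator dynamics}
\label{repl}

\subsection{Equations of motion}

For a symmetric game with pay-off matrix $A=\{a_{ik}\}$ the replicator equation reads \cite{HS}
\begin{equation}
\dot x_i=x_i\big[(Ax)_i-x\cdot Ax\big].
\end{equation}
It is unchanged when a constant is added to a column of $A$. An interior Nash equilibrium is a vector $p>0$ for which all components of $Ap$ are equal. A composite of such systems describes separate populations. It can also describe one population with several independently distributed traits whose pay-offs add up.

With $\xi=x-p$ one has
\begin{gather}
\frac{\dd}{\dd t}D(p\|x)=\xi\cdot A\xi,\label{dD}\\
\frac{\dd}{\dd t}\ln\frac{u_i}{u_k}=(A\xi)_i-(A\xi)_k,\label{dlog}
\end{gather}
and the linearization is $(Lv)_i=(A\xi)_i-p\cdot A\xi$, where $\xi_i=p_iv_i$. The equilibrium is {\it neutrally stable} if
\begin{equation}
\label{nss}
\xi\cdot A\xi\le0\quad\text{whenever}\quad{\sum}_i\xi_i=0 .
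\end{equation}
It is evolutionarily stable if the inequality is strict for $\xi\ne0$. Condition (\ref{nss}) is called mutualism in the whole in Ref.~\cite{AG}.

\subsection{Evolutionary and thermodynamic stability}

By Theorem \ref{main}, systems obey the complete principle together when they share a measure $m$, much as bodies in mutual equilibrium share a temperature. A system that admits only one $m$ can therefore serve as a standard. We exhibit two of them, both with uniform $p$. The first is the zero-sum rock-scissors-paper game,
\begin{equation}
\label{rsp}
\dot x_i=x_i(x_{i+1}-x_{i-1}),\qquad i\ {\rm mod}\ 3 .
\end{equation}
The second is the spatially homogeneous Broadwell gas with four velocities \cite{broadwell},
\begin{equation}
\label{gas}
\dot x_1=\dot x_2=-\dot x_3=-\dot x_4=x_3x_4-x_1x_2 .
\end{equation}
All positive states are allowed, so a perturbation may change the momentum of the gas. The game conserves $D(p\|x)$, while in the gas $D(x\|p)$ is non-increasing.

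\begin{theorem}
\label{two}
A family containing (\ref{rsp}) obeys the complete principle if and only if $D(p\|x)$ is non-increasing in every member. A family containing (\ref{gas}) obeys it if and only if $D(x\|p)$ is non-increasing in every member. No family containing both obeys it.
\end{theorem}

\begin{proof}
It suffices to show that (\ref{adm}) forces $m=\delta_0$ for the game and $m=\delta_1$ for the gas.

For the game $r_i=x_{i+1}-x_{i-1}$. At generic $x$, for any function $f$,
\[
{\sum}_if(x_i)r_i=f[x_1,x_2,x_3]\prod_{i<k}(x_i-x_k),
\]
where $f[x_1,x_2,x_3]$ is the second divided difference. Exchanging two components of $x$ thus reverses the sign of $\sigma_\alpha$. Hence (\ref{adm}) holds with equality at generic states.

Let $x_1>x_2>x_3$. Taking $f(y)=y^\alpha$, or $f(y)=y\ln y$ for $\alpha=1$, we see that $\sigma_\alpha>0$ for $0<\alpha<\infty$. Also $\sigma_\infty=x_2-x_3>0$ and $\sigma_0=0$.

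Now take $x\propto(1,\epsilon,\epsilon^2)$ and let $\epsilon\to0$, so that $r\to(0,-1,1)$. Then $\sigma_\alpha\to0$ for $\alpha\ge0$, while $\sigma_\alpha\to c_\alpha/(\alpha-1)\le-1$ for $\alpha<0$, the limit being $-1$ at $\alpha=-\infty$. The convergence is bounded. For $|\alpha-1|\ge\frac12$ we have $|\sigma_\alpha|\le3$. For the remaining $\alpha$ use the covariance form of (\ref{g}) and the boundedness of $y^{1/2}\ln y$ on $(0,1]$. It follows that $m([-\infty,0))=0$. Positivity of $\sigma_\alpha$ for $\alpha>0$ then gives $m=\delta_0$.

For the gas $\sigma_\alpha=(x_3x_4-x_1x_2)\gamma_\alpha(x)$, where
\[
\gamma_\alpha=\frac{c_\alpha}{\alpha-1}\,
\frac{x_1^{\alpha-1}+x_2^{\alpha-1}-x_3^{\alpha-1}-x_4^{\alpha-1}}{\sum_ix_i^\alpha}.
\]
By (\ref{bound}) and dominated convergence, $\int\gamma_\alpha\dd m$ is continuous at generic states. Take $x\propto(1,ab,a,b)$ with $0<a<b=\frac12$. This state is generic, and $x_3x_4-x_1x_2$ takes both signs arbitrarily close to it. Thus (\ref{adm}) gives $\int\gamma_\alpha(x)\dd m=0$, which factorizes as
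\[
\int\frac{c_\alpha(1-b^{\alpha-1})}{(\alpha-1)(1+b^\alpha)}\cdot
\frac{1-a^{\alpha-1}}{1+a^\alpha}\,m(\dd\alpha)=0 .
\]
The first factor is positive and continuous on $\Rb$. The second lies in $(0,1]$ for $\alpha>1$ and vanishes at $\alpha=1$. For $-\infty\le\alpha<1$ it is negative and tends to $-\infty$ as $a\to0$. Fatou's lemma gives $m([-\infty,1))=0$, and then $m=\delta_1$.
\end{proof}

By (\ref{dD}), an interior Nash equilibrium is thus neutrally stable if and only if it obeys the complete principle jointly with (\ref{rsp}).

The incompatibility is not caused by the marginal stability of the two standards. Fix an amplified composite of (\ref{rsp}) and (\ref{gas}). Subtract $\eta>0$ from the diagonal pay-offs of the game, which makes $p$ evolutionarily stable. Add the term $\eta(p-x)$ to the equation of the gas. Both equilibria are now globally attracting, and each system obeys the complete principle on its own. Yet for small $\eta$ the composite is still amplified, since (\ref{amp}) consists of finitely many strict inequalities.

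\subsection{Mutualistic replicators}

A game is {\it mutualistic} if $a_{ki}\ge a_{ii}$ for all $i,k$ \cite{AG}. We call it {\it group mutualistic} if, for every set $B$ of strategies,
\begin{equation}
\label{group}
\sum_{l\in B}(a_{kl}-a_{il})p_l\ge0\quad\text{for all}\quad i\in B,\ k\notin B .
\end{equation}
Against any group, taken in its equilibrium proportions, an outsider then does at least as well as a member. This is a condition of the type used by Dobrushin for Markov chains \cite{dobrushin}.

\begin{theorem}
\label{mut}
Let $p$ be an interior Nash equilibrium of a symmetric game. Under the linearized dynamics, $\cN_2$ is non-increasing if and only if (\ref{nss}) holds, and $\cN_1$ is non-increasing if and only if (\ref{group}) holds. Either condition implies the complete principle for perturbations of any size. For $n=3$, condition (\ref{group}) is equivalent to mutualism.
\end{theorem}

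\begin{proof}
We have $\dd\cN_2/\dd t=2\,\xi\cdot A\xi$. Under (\ref{nss}), Eq.~(\ref{dD}) gives the second law with $m=\delta_0$.

The function $\cN_1$ is non-increasing exactly when $(A\xi)_i\le(A\xi)_k$ whenever $v$ is maximal at $i$ and minimal at $k$. These vectors $v$ are, up to a constant, the non-negative combinations of indicators of sets $B$ with $i\in B$ and $k\notin B$. The constant does not contribute, because $(Ap)_i=(Ap)_k$. This gives (\ref{group}). By (\ref{dlog}), the same inequalities make $\rho_\infty+\rho_{-\infty}$ non-increasing under the full dynamics.

For $B=\{i\}$, Eq.~(\ref{group}) reads $a_{ki}\ge a_{ii}$. For $B$ the complement of $\{k\}$ it reads $a_{ik}\ge a_{kk}$, again because $(Ap)_i=(Ap)_k$. When $n=3$ there are no other cases.
\end{proof}

This explains why three mutualistic replicators obey the weak principle, as found in Ref.~\cite{AG}. They have a second law, and $H_m$ is half of Hilbert's projective distance from $x$ to $p$.

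It was suggested in Ref.~\cite{AG} that mutualism suffices for the weak principle for all $n$. It does not. The game
\[
A=\begin{pmatrix}0&5&5&3\\9&0&3&1\\1&3&0&9\\3&5&5&0\end{pmatrix}
\]
is mutualistic and has the uniform equilibrium. This equilibrium is asymptotically stable, since $4L$ has the eigenvalues $-3,-3,-7$. For $e=(1,1,-1,-1)$ we find $Ae=(-3,5,-5,3)$. At $x=p+\epsilon e$, $0<\epsilon<\frac14$, the first two strategies therefore have a higher mean fitness than the last two, and $x$ is amplified.

\subsection{Asymmetric games}

Evolutionary stability does not apply to interior equilibria of asymmetric games, and Ref.~\cite{AG} proposed the weak principle as a substitute. For the complete principle we can give the exact answer.

Consider a finite game with any number of players $j$, each represented by a population $x^j$. The dynamics is
\begin{equation}
\label{multi}
\dot x^j_i=x^j_i\,(\phi^j_i-x^j\cdot\phi^j).
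\end{equation}
The pay-off vector $\phi^j$ does not depend on $x^j$ and is affine in each of the other populations. At an interior Nash equilibrium $\{p^j\}$ each $\phi^j$ has equal components. The state of the system is the product of the $x^j$, and composites are defined as before.

\begin{theorem}
\label{asym}
The dynamics (\ref{multi}) obeys the complete principle at an interior Nash equilibrium if and only if
\begin{equation}
\label{harm}
{\sum}_j(x^j-p^j)\cdot\phi^j=0\quad\text{at all states}.
\end{equation}
\end{theorem}

\begin{proof}
For a state $y$ of one population let $y^{(\alpha)}_i\propto p_i(y_i/p_i)^\alpha$ be normalized, and put
\[
\psi_\alpha(y)=c_\alpha\,\frac{y^{(\alpha)}-y}{\alpha-1},
\]
extended to $\alpha\in\Rb$ by continuity. The components of $\psi_\alpha$ sum to zero, and $\psi_\alpha(p)=0$. By Lemma \ref{alt}, the complete principle holds if and only if, for some $m$ and $\psi=\int\psi_\alpha\dd m$,
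\[
\Phi\equiv{\sum}_j\psi(x^j)\cdot\phi^j\le0\quad\text{at all states}.
\]
Since $\psi_0(y)=2(y-p)$, condition (\ref{harm}) is sufficient.

Conversely, let $\Phi\le0$ and fix a state $\{x^j\}$. Choose independent random interior states of the populations. Let the $j$-th have mean $p^j$ and take at most two values, one of which is $x^j$. The mean of $\phi^j$ then has equal components, and $\phi^j$ is independent of the $j$-th state. Hence $\Phi$ has mean zero. It follows that $\Phi=0$ at $\{x^j\}$, and so everywhere.

Fix all populations except the $j$-th, and write $p=p^j$, $\phi=\phi^j$. The other terms of $\Phi$ are affine in $x^j$. Thus $\psi(y)\cdot\phi$ is affine in $y$, and it vanishes at $p$. So $\epsilon^{-1}\psi(p+\epsilon\xi)\cdot\phi$ does not depend on $\epsilon$. On the other hand, the covariance form of (\ref{g}) shows that for finite $\alpha$
\begin{equation}
\label{lim}
\epsilon^{-1}\psi_\alpha(p+\epsilon\xi)\cdot\phi\to c_\alpha\,\xi\cdot\phi\qquad(\epsilon\to0+),
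\end{equation}
and that the left side is bounded by a constant times $c_\alpha$.

Let $C=\int c_\alpha\dd m$, where $c_{\pm\infty}=\infty$. If $C<\infty$, dominated convergence gives $\psi(y)\cdot\phi=C\,(y-p)\cdot\phi$. Then $\Phi=0$ is (\ref{harm}).

If $C=\infty$, suppose that $\phi$ has unequal components, and take $\xi_i=p_i(\phi_i-p\cdot\phi)$. Then $\xi\cdot\phi>0$. The ratios $u_i$ increase with $\phi_i$, so the left side of (\ref{lim}) is non-negative. For $\alpha=\pm\infty$ it tends to $+\infty$. By Fatou's lemma $\epsilon^{-1}\psi(p+\epsilon\xi)\cdot\phi\to\infty$, a contradiction. Hence every $\phi^j$ always has equal components, and (\ref{harm}) holds trivially.
\end{proof}

Equation (\ref{harm}) says that the game is harmonic \cite{candogan,legacci} with the weights $p^j_i$, so that all players have the same total weight. That such games conserve $\sum_jD(p^j\|x^j)$ is known \cite{legacci}; the new part is necessity. For two players with pay-offs $a_{ik}$ and $b_{ik}$, condition (\ref{harm}) means that $a_{ik}+b_{ik}$ has the form $s_i+t_k$. The game is then strategically zero-sum.

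\section{The local principle for $n=3$}
\label{three}

\subsection{Every exponent occurs}

We now check that the family $\cN_q$ cannot be reduced.

\begin{theorem}
\label{allq}
For each $q\in[1,2]$ there is a symmetric game with three strategies and uniform equilibrium for which $\cN_q$ is non-increasing under the linearized dynamics, while no $\cN_{q'}$ with $q'\ne q$ is.
\end{theorem}

\begin{proof}
For $0\le\tau\le\frac15$ let $w=(3,1,0)$ and $d=(1,-\tau,\tau-1)$, and set
\begin{equation}
\label{Atau}
a_{ik}=\frac{w_id_k}{3-\tau}-\delta_{ik}.
\end{equation}
The uniform $p$ is a Nash equilibrium. Let $\bar w$ be $w$ minus its mean. On the plane $\sum_iv_i=0$ we have $3L=\Pi-1$, where $\Pi$ projects onto $\bar w$ along the line $d\cdot v=0$. Every solution therefore moves monotonically along a line $d\cdot v={\rm const}$ towards $\Pi v$.

Recall that $\cN_q$ is convex, even and homogeneous. It is thus non-increasing if and only if $\bar w$ minimizes it on the line $d\cdot v=d\cdot\bar w$. This means that its gradient at $\bar w$, taken within the plane, is parallel to $d$.

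Write this gradient as a multiple of $(1,-\tau_q,\tau_q-1)$. Directly, $\tau_1=0$ and $\tau_2=\frac15$. For $1<q<2$ we use $K_v(s)+K_v(-s)=\ln Z(s)$, where $Z(s)=\sum_{i,k}p_ip_k\cosh[s(v_i-v_k)]$. Differentiation at $v=\bar w$ gives
\[
\tau_q=\frac{\int_0^\infty(\sinh2s-\sinh s)\,s^{-q}Z^{-1}\,\dd s}
{\int_0^\infty(\sinh3s+\sinh2s)\,s^{-q}Z^{-1}\,\dd s}.
\]
So $\tau_q$ is the average of
\[
f(s)=\frac{y-1}{y^2+y-1},\qquad y=2\cosh s,
\]
with a weight proportional to the integrand of the denominator. The function $f$ decreases strictly from $\frac15$ to $0$. Hence $\dd\tau_q/\dd q=-\Cov(f,\ln s)>0$.

The weight behaves as $s^{1-q}$ for small $s$ and as $s^{-q}$ for large $s$. After normalization it escapes to $s=\infty$ as $q\to1$, and concentrates at $s=0$ as $q\to2$. Thus $q\mapsto\tau_q$ is a bijection from $[1,2]$ onto $[0,\frac15]$. The game (\ref{Atau}) with $\tau=\tau_q$ has the required property.
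\end{proof}

The games (\ref{Atau}) have a line of rest points. Subtracting $\eta>0$ from the diagonal multiplies each linearized solution by $e^{-\eta t/3}$. This makes $p$ asymptotically stable and keeps $\cN_q$ non-increasing. For $1<q<2$ and small $\eta$, the closed conditions (\ref{nss}) and (\ref{group}) still fail. These equilibria obey the complete principle locally, although they are neither neutrally stable nor mutualistic.

\subsection{Summary}

For three replicators with an interior Nash equilibrium the results read as follows.

\begin{itemize}
\item The complete principle holds locally if and only if some $\cN_q$ is non-increasing under the linearized dynamics.
\item The case $q=2$ is mutualism in the whole, and the case $q=1$ is pairwise mutualism. Both imply the complete principle on the whole interior of the simplex.
\item Each intermediate $q$ is the only possible exponent for some game.
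\item Jointly with the zero-sum rock-scissors-paper game, only mutualism in the whole remains.
\end{itemize}

\section{Conclusion}

The Le Chatelier principle was brought into population dynamics in order to avoid postulating an entropy \cite{AG}. Once its weak form is required of composite systems, it produces one. This gives an operational meaning to entropy production in finite-state models without any thermodynamic structure: either some $-\dd H_m/\dd t$ is always non-negative, or finitely many independent copies amplify a perturbation.

The result also shows how far the analogy between Nash and thermodynamic equilibria extends. It is well known that evolutionary stability makes $D(p\|x)$ decrease, while kinetic $H$-theorems involve $D(x\|p)$ \cite{HS,harper,baez}. By Theorem \ref{two}, both laws are instances of the same principle, relative to different standards. The two standards cannot obey the principle together.

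Several of the ideas have predecessors. Passing to many copies selects the Gibbs and ground states among passive states \cite{pusz,lenard}. Entropy has been derived from the Hahn--Banach theorem by Feinberg and Lavine \cite{FL}, and from an order relation by Lieb and Yngvason \cite{LY}; see also Ref.~\cite{fritz}. R\'enyi divergences govern catalytic and many-copy majorization \cite{AN,brandao,MPST}, and exponential tilting is the usual tool there. The need for a common $m$ has an analogue in decision theory, where independent agents avoid jointly dominated choices only by sharing one additive statistic \cite{MAS}. The selection of a single exponent by scaling resembles Krivine's theorem \cite{krivine}. On the kinetic side, additive Lyapunov functions of linear Markov chains are discussed in Ref.~\cite{gorban}, and the uniqueness of Boltzmann's entropy for a model gas goes back to McKean \cite{mckean}.

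Some questions remain open. We treated finitely many states and independent perturbations, and we gave no bound on the number of copies needed to reveal a violation. For symmetric games the exact global criterion is (\ref{adm}), which we have not reduced to finitely many conditions on the pay-offs. In particular, for $1<q<2$ our results concern the linearized dynamics only.

\end{document}
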